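# Adaptive-Step-Size Tracking of a Slow Markov Chain: An $\varepsilon^{3/5}$ Lower Bound and Its Attainment for Weakly Correlated Inputs

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies how accurately the classical gradient adaptive-step-size algorithm can track a parameter that jumps at a small rate $\varepsilon$. The input is a finite-state Markov chain with positive transition probabilities, and the upper limit on the step size is fixed. We prove that no learning rate $\rho$ gives a steady-state mean-square error of smaller order than $\varepsilon^{3/5}$. This order is attained if the integrated autocorrelation time of the input is below 2 in every regime, the lower step-size limit is zero, and the upper limit is small enough. The error then has exact order $\sqrt\rho+\varepsilon\rho^{-1/3}$ for $\varepsilon^{3/2}\le\rho\le1$, so the algorithm can outperform every constant step size by a power of $\varepsilon$. For the random search used in spreading code adaptation, with at least 16 codes and strictly noisy comparisons, the autocorrelation time always exceeds 2. Subsampling at a rate that depends only on the number of codes brings it below 2.**

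***Index Terms*—Adaptive step size, discrete stochastic optimization, lower bound, Lyapunov function, tracking.**

## I. Introduction

TRACKING algorithms must balance noise against lag. Krishnamurthy, Wang, and Yin [1] studied this balance for spreading code adaptation in code-division multiple-access (CDMA) systems. They run Andradóttir's random search [5] and estimate its occupation probabilities with a least mean squares (LMS) filter. If the optimal code jumps at rate $\varepsilon$, a constant step size $\mu$ gives mean-square error $\mathcal O(\mu+\varepsilon/\mu)$ [1, Theorem 3]. The best choice gives $\mathcal O(\sqrt\varepsilon)$.

Algorithm 4 of [1] adjusts $\mu$ by stochastic gradient descent with learning rate $\rho$. This scheme is due to Benveniste, Métivier, and Priouret [2] and was analyzed by Kushner and Yang [3]. Related recursions are used for learning-rate adaptation [8], [9] and change detection [10]. The analyses in [1], [3], [4] let $\rho\to0$ and show that the step size approaches a locally optimal constant. They therefore cannot reveal an advantage over the best constant step size. The subsequent regime-switching theory [6], [7] concerns constant step sizes.

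We treat $\rho$ and $\varepsilon$ jointly. For the model of Section II, with a fixed upper step-size limit, the results are as follows.

1. For every learning rate, the mean-square error is at least a constant times $\varepsilon^{3/5}$ (Theorem 1).
2. Suppose that the input has integrated autocorrelation time $\tau<2$ in every regime, and that the step size is projected onto $[0,\mu_+]$ with $\mu_+$ small enough. Then $\rho=\varepsilon^{6/5}$ attains this order (Theorem 2).
3. If $\tau>2$ in every regime and the step-size limits are fixed, positive, and small enough, the step size goes to its upper limit as $\varepsilon,\rho\to0$ (Theorem 3).
4. With $N\ge16$ codes and strictly noisy comparisons, the search in [1] always has $\tau>2$. Keeping one search state in every $3N$ always gives $\tau<2$ (Theorem 4).

To our knowledge, neither the $\varepsilon^{3/5}$ lower bound nor an upper bound of smaller order than $\sqrt\varepsilon$ was known for this algorithm. The difficulty is that, at the best learning rate, the step size and the estimate evolve on the same time scale. We replace averaging by an explicit Lyapunov function for the coupled recursion.

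Our treatment of Markovian noise uses Poisson's equation, as in [1], [2]. The threshold $\tau=2$ corresponds to Cox's threshold of $1/3$ for the lag-one correlation in exponential smoothing of an autoregression [12]. The lower bound is a limit of the algorithm: optimal filters that know the model reach order $\varepsilon\log(1/\varepsilon)$ in related problems [11].

Section II formulates the problem, Section III states the tracking bounds, and Section IV treats the random search. Section V concludes. The tracking bounds are proved in three appendices.

## II. System Description and Problem Formulation

### A. Notation and Hypermodel

The input $Y[n]$ has $N\ge2$ states, and state $j$ is identified with the $j$th unit vector of $\mathbb R^N$. The Euclidean norm is $|\cdot|$, and $H$ is the subspace of vectors whose entries sum to zero. We usually omit the time index. A prime denotes the value at the next time, and $\Delta X=X'-X$.

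The regime $\theta[n]$ lies in a finite set, and each regime has a stochastic matrix $A_\theta$. The following conditions are assumed throughout.

**(A1)** The pair $(\theta[n],Y[n])$ is a homogeneous Markov chain. For a constant $L$ and all $\theta,i,j$,
$$\varepsilon/L\le \mathbf P(\theta'\ne\theta\mid\theta,Y=i)\le L\varepsilon,\qquad |\mathbf P(Y'=j\mid\theta,Y=i)-A_\theta(i,j)|\le L\varepsilon .$$

**(A2)** The matrices $A_\theta$ have positive entries, and their invariant distributions $\pi_\theta$ are distinct.

By the *model* we mean $L$ and the matrices $A_\theta$, which do not depend on $\varepsilon$. The hypermodel $I+\varepsilon Q$ of [1] satisfies (A1) when $Q$ has no absorbing state.

### B. Adaptive-Step-Size Algorithm

Let $0<\mu_+\le1/2$ and $0\le\mu_-\le\mu_+$. Starting from a probability vector $\pi[0]$, a step size $\mu[0]\in[\mu_-,\mu_+]$, and $D[0]=0$, the recursion [1, (38)] is
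$$e=Y'-\pi,\qquad \pi'=\pi+\mu e,\qquad \mu'=\{\mu+\rho\, e\cdot D\}_{\mu_-}^{\mu_+},\qquad D'=(1-\mu)D+e. \tag{1}$$
The braces denote projection onto $[\mu_-,\mu_+]$.

A *steady state* is a stationary distribution of $(\theta,Y,\pi,\mu,D)$ with $D\in H$. Its mean-square error is
$$R=\mathbf E|\pi_\theta-\pi|^2. \tag{2}$$
All bounds below hold for every steady state. By Lemma 1, they also apply to every limit point of the time-averaged mean-square error.

Define the autocovariances and the integrated autocorrelation time of regime $\theta$ by
$$\gamma_k(\theta)=\sum_i\pi_\theta(i)\big(A_\theta^k(i,i)-\pi_\theta(i)\big),\qquad \tau(\theta)=1+\frac{2}{\gamma_0(\theta)}\sum_{k\ge1}\gamma_k(\theta). \tag{3}$$
Conditionally independent inputs have $\tau=1$.

The constants $c,C>0$, and those implicit in $\lesssim$, $\asymp$, and $\mathcal O$, depend only on the model and $\mu_+$ unless stated otherwise. We always take $\varepsilon$ sufficiently small, with a threshold depending only on these data.

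## III. Tracking Analysis

***Theorem 1:*** Fix $\mu_+$. For all $\rho>0$ and all $\mu_-\in[0,\mu_+]$,
$$R\gtrsim \min(1,\sqrt\rho)+\frac{\varepsilon}{\rho^{1/3}+\sqrt\varepsilon}\gtrsim\varepsilon^{3/5}. \tag{4}$$

***Theorem 2:*** Suppose that $\tau(\theta)<2$ for all $\theta$. There is a $\bar\mu>0$, depending only on the model, such that for each fixed $\mu_+\le\bar\mu$, with $\mu_-=0$ and $0<\rho\le1$,
$$R+\mathbf E\mu\lesssim\sqrt\rho+\varepsilon\rho^{-1/3}. \tag{5}$$

The proofs are in Appendices B and C. Together they give the exact order of the error.

***Corollary 1:*** Under the conditions of Theorem 2,
$$R\asymp\sqrt\rho+\varepsilon\rho^{-1/3}\qquad\text{for }\varepsilon^{3/2}\le\rho\le1.$$
The smallest order is $\varepsilon^{3/5}$, and it is attained exactly when $\rho\asymp\varepsilon^{6/5}$. Moreover, $R=o(\sqrt\varepsilon)$ if and only if $\varepsilon^{3/2}\ll\rho\ll\varepsilon$.

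*Remark:* Every constant step size has $R\gtrsim\sqrt\varepsilon$; see the end of Appendix B. In particular, bounds with $\varepsilon^2/\mu$ in place of $\varepsilon/\mu$, which have appeared in this literature, cannot hold under (A1) and (A2).

*Remark:* The exponents have the following informal explanation. Between jumps, $|D|$ is about $\mu^{-1/2}$. Over the memory $1/\mu$ of the filter, the step size then fluctuates by about $\rho/\mu$, which keeps it near $\sqrt\rho$. At time $t$ after a jump, $|D|$ is about $t$ and $\mu$ is about $\rho t^2$. Recovery therefore takes about $\rho^{-1/3}$ steps.

## IV. Application to Discrete Stochastic Optimization

### A. Strongly Correlated Inputs

***Theorem 3:*** Suppose that $\tau(\theta)>2$ for all $\theta$. There is a $\bar\mu>0$ such that, for fixed $0<\mu_-<\mu_+\le\bar\mu$, the steady-state step size tends to $\mu_+$ in probability as $\varepsilon,\rho\to0$. Moreover,
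$$\liminf R\ge\mu_+\min_\theta\gamma_0(\theta).$$

*Proof:* With $\theta$ and $\mu$ frozen, the stationary filter has mean-square error $R_\theta$ and prediction error $V_\theta=\mathbf E|e|^2$ given by
$$R_\theta(\mu)=\frac{\mu}{2-\mu}\Big(\gamma_0+2\sum_{k\ge1}(1-\mu)^k\gamma_k\Big),\qquad V_\theta(\mu)=\gamma_0-2\mu\sum_{k\ge1}(1-\mu)^{k-1}\gamma_k+R_\theta(\mu).$$
In this frozen system $D=\partial\pi/\partial\mu$, so $\mathbf E\,e\cdot D=-\frac12\partial_\mu V_\theta$. Also, $\partial_\mu V_\theta(0)=\gamma_0(1-\tau/2)<0$. Choose $\bar\mu$ so that $\partial_\mu V_\theta\le-c$ and $R_\theta(\mu)\ge\mu\gamma_0$ on $[0,\bar\mu]$ for all $\theta$.

In the rest of this proof, constants may depend on $\mu_-$. In steady state $|D|\le\sqrt2/\mu_-$, so $\Delta\mu=\mathcal O(\rho)$. Projection does not increase the distance to $\mu_+$. Hence stationarity of $(\mu_+-\mu)^2$ gives
$$\mathbf E[(\mu_+-\mu)\,e\cdot D]\le\mathcal O(\rho).$$

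Evaluate this at time $T$, and couple the process with the system frozen at $(\theta[0],\mu[0])$. For fixed $T$, the coupling error vanishes as $\varepsilon,\rho\to0$. The frozen system forgets its initial state geometrically, uniformly over $\mu\in[\mu_-,\mu_+]$. Letting $T\to\infty$ gives $\limsup\mathbf E(\mu_+-\mu)\le0$. The same coupling then gives $R=\mathbf ER_\theta(\mu_+)+o(1)$. □

### B. Autocorrelation Time of the Random Search

The search in [1], [5] draws a challenger uniformly from the other $m=N-1$ codes and keeps the winner of a noisy comparison. Let $r_{ij}$ be the probability that $j$ defeats $i$. We call the comparisons *strictly noisy* if ties have probability zero and each code can win. Then
$$A(i,j)=r_{ij}/m,\qquad r_{ij}+r_{ji}=1,\qquad 0<r_{ij}<1\qquad(i\ne j). \tag{6}$$
The Gaussian observation model of [1] has this form, with $N=2^P$ for spreading gain $P$.

***Theorem 4:*** Let $A$ satisfy (6).

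i) If $N\ge16$, then $A$ has $\tau>3-16/N\ge2$.

ii) For every $N\ge2$, the matrix $A^{3N}$ has $\tau<2$.

The constant 3 in i) cannot be increased, since $r_{ij}\equiv1/2$ gives $\tau=3-4/N$.

*Proof:* In this proof, $\pi$ is the invariant distribution of $A$. Put $r_{ii}=1/2$ and $d_i=\sum_jr_{ij}$. Invariance reads $\pi_jd_j=\sum_i\pi_ir_{ij}$. Hence
$$\sum_j\pi_j^2d_j=\frac12,\qquad\sum_jd_j=\frac{N^2}2,\qquad\sum_j\pi_jd_j\le\frac N2, \tag{7}$$
where the last bound follows from the first two by Cauchy–Schwarz.

Let $\Sigma=\operatorname{diag}(\pi)-\pi\pi^T$ and $Z=\sum_{k\ge0}(A^k-\mathbf 1\pi^T)$. Then
$$\gamma_k=\operatorname{tr}(\Sigma A^k),\qquad \sum_i\pi_iZ_{ii}=\gamma_0(\tau+1)/2.$$

Let $\Phi=\operatorname{diag}(d_i)$, and let $\Omega$ be the skew-symmetric matrix with entries $r_{ij}-1/2$. Since $m(I-A)=\Phi-\Omega-\frac12\mathbf 1\mathbf 1^T$ and $Z\mathbf 1=0$,
$$Z=m(I-\mathbf 1\pi^T)(\Phi-\Omega)^{-1}.$$
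Thus $\sum_i\pi_iZ_{ii}=m\operatorname{tr}(\Sigma W)$, where $W=(\Phi+\Omega\Phi^{-1}\Omega^T)^{-1}$ is the symmetric part of $(\Phi-\Omega)^{-1}$.

The entry $(\Omega^T\Sigma\Omega)_{jj}$ is the variance of $r_{ij}$ when $i$ has distribution $\pi$. This variable lies in $[0,1]$ and has mean $\pi_jd_j$, so its variance is at most $\pi_jd_j(1-\pi_jd_j)$. By (7),
$$\operatorname{tr}(\Sigma W^{-1})\le\sum_j\pi_j(1-\pi_j)d_j+\sum_j\pi_j(1-\pi_jd_j)=\sum_j\pi_jd_j\le N/2.$$
The Cauchy–Schwarz inequality $(\operatorname{tr}\Sigma)^2\le\operatorname{tr}(\Sigma W)\operatorname{tr}(\Sigma W^{-1})$, with $\operatorname{tr}\Sigma=\gamma_0=1-|\pi|^2$, now gives
$$(\tau+1)/2\ge2m(1-|\pi|^2)/N. \tag{8}$$

For a second bound we use the identity $Z_{ii}=\pi_i\mathbf E_\pi T_i$, where $T_i=\min\{n\ge0:Y[n]=i\}$ [13, Ch. 2]. A step from another state enters $i$ with probability at most $1/m$. Hence $Z_{ii}\ge m\pi_i(1-\pi_i)$. Since $\pi_i\le|\pi|$,
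$$(\tau+1)/2\ge m|\pi|^2/(1+|\pi|). \tag{9}$$

If $|\pi|^2<3/m$, then (8) gives $\tau>3-16/N$. Otherwise (9) gives $\tau\ge3$, because its right side increases with $|\pi|$ and $\sqrt{3/m}\le1/2$. This proves i).

For ii), note that $(v^TA)_j=m^{-1}\sum_{i\ne j}r_{ij}(v_i+v_j)$. For $v\in H$, Cauchy–Schwarz and $r_{ij}^2+r_{ji}^2\le1$ give
$$|A^Tv|^2\le\frac1m\sum_{i<j}(v_i+v_j)^2=\Big(1-\frac1m\Big)|v|^2.$$
The matrix $A^T$ preserves $H$, and $\Sigma$ is positive semidefinite with range $H$. Therefore $|\gamma_{3Nk}|\le\gamma_0\exp(-3k/2)$. Summing the series gives $\tau<1.6$ for $A^{3N}$. □

Thus, for $P\ge4$, Algorithm 4 of [1] falls under Theorem 3 whatever the objective function. Subsampling moves it under Theorem 2.

***Corollary 2:*** Suppose that every $A_\theta$ has the form (6). Apply (1) to $Y[3Nn]$, with $\mu_-=0$, a sufficiently small fixed $\mu_+$, and $\rho=\varepsilon^{6/5}$. Then $R\asymp\varepsilon^{3/5}$. If each $\pi_\theta$ has its unique largest entry at the optimal code, then $\arg\max_j\pi(j)$ is wrong with steady-state probability $\mathcal O(\varepsilon^{3/5})$.

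*Proof:* The subsampled pair satisfies (A1) and (A2) with the matrices $A_\theta^{3N}$ and a different $L$. Apply Theorem 4 ii) and Corollary 1. A wrong decision forces $|\pi-\pi_\theta|\ge c$, so the last claim follows from Chebyshev's inequality. □

For comparison, the error probability bound in [1, Corollary 2] is $\mathcal O(\varepsilon^{1/2-\alpha})$ with $\alpha>0$.

## V. Concluding Remarks

With a fixed upper step-size limit, gradient adaptation of the step size cannot have a mean-square tracking exponent above $3/5$. Under the conditions of Theorem 2 it attains $3/5$, while constant step sizes attain only $1/2$.

We have not determined the exact error when $\mu_-=0$ and some regime has $\tau\ge2$, or when $\mu_+$ shrinks with $\varepsilon$. The error probability bound in Corollary 2 is not claimed to be sharp.

## Appendix A: Preliminary Estimates

Put $x=\pi_\theta-\pi$, $\xi=Y'-\pi_\theta$, and $J=\pi_{\theta'}-\pi_\theta$. Then $e=x+\xi$, $|e|\le\sqrt2$, and
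$$\Delta x=-\mu e+J,\qquad\Delta D=e-\mu D,\qquad\Delta\mu=\rho\,e\cdot D+\ell_--\ell_+. \tag{10}$$
Here $\ell_\pm\ge0$ are the reflection terms at $\mu_\pm$. Each of $\ell_-,\ell_+,|\Delta\mu|$ is at most $\sqrt2\rho|D|$. We write $\mathbf E_n$ and $\mathbf P_n$ for conditioning on the history up to the present.

Suppose that $f(\theta,\cdot)$ has $\pi_\theta$-mean zero for each $\theta$, and let $\hat f=\sum_{k\ge1}A_\theta^kf$. Then $f'+\hat f'-\hat f$ is bounded and has conditional mean $\mathcal O(\varepsilon)$. Therefore, for every integrable function $g$ of the current state, stationarity gives
$$\mathbf E[g f']=\mathbf E[\Delta g\,\hat f']+\mathcal O(\varepsilon\mathbf E|g|). \tag{11}$$
This also holds with $f(\theta,Y')$ in place of $f'=f(\theta',Y')$.

For $f=Y-\pi_\theta$, write $\nu=\hat f$ and $M=\xi+\nu'-\nu$. Note that $\nu$ also has $\pi_\theta$-mean zero. Davis's inequality [14] bounds the expected maximum of a martingale by a constant times the expected square root of its quadratic variation. Together with summation by parts, it gives, for adapted $g[j]$,
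$$\mathbf E\max_{k\le T}\Big|\sum_{j<k}g[j]\xi[j]\Big|\lesssim\mathbf E\Big(\sum_{j\le T}|g[j]|^2\Big)^{1/2}+\sum_{j<T}\mathbf E\big(|\Delta g[j]|+\varepsilon|g[j]|\big). \tag{12}$$
Products of vectors in (11) and (12) are inner products.

Each event $\{\theta'=\theta,\,Y'=j\}$ has conditional probability at least $c$. For nonzero $d\in H$, the function $h=d\cdot(Y-\pi_\theta)$ is nonconstant. So is $h+\hat h$, because $(I-A_\theta)(h+\hat h)=h$. By compactness, both functions have oscillation at least $c|d|$. Consequently
$$\mathbf P_n(|e\cdot D|\ge c|D|)\ge c,\qquad\mathbf E_n(d\cdot M+t)^2\ge c|d|^2\quad(d\in H,\ t\in\mathbb R). \tag{13}$$

***Lemma 1:*** For every $\rho>0$, steady states exist, and every limit point of $T^{-1}\sum_{n<T}\mathbf E|x[n]|^2$ is the error of a steady state. For $\rho\le1$ and $0<t\le1$, every steady state satisfies
$$\mathbf E\mu|D|^2\lesssim1,\quad\mathbf E(\ell_-+\ell_+)\lesssim\rho,\quad\mathbf E|D|^4\lesssim\rho^{-4/3},\quad\mathbf E\big[|D|^2;\rho|D|^2>t\big]\lesssim t^{-2}. \tag{14}$$

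*Proof:* Let $u=\rho|D|^2/2-\mu$. By (10),
$$\begin{aligned}\Delta u&=\rho\big[-\mu(1-\tfrac\mu2)|D|^2-\mu e\cdot D+\tfrac12|e|^2\big]-\ell_-+\ell_+\\&\le\rho\big(2-\tfrac12\mu|D|^2\big)-\ell_-+\ell_+ .\end{aligned}$$
We have $|D|\le2(|D'|+\sqrt2)$, and $\ell_+>0$ implies $\mu'=\mu_+$. Hence $2\ell_+\le\rho\mu'|D'|^2/4+C\rho$. It follows that $v=u-\rho\mu|D|^2/4$ satisfies, on every path,
$$\Delta v\le C\rho-q,\qquad q=\rho\mu|D|^2/4+\ell_-+\ell_+ . \tag{15}$$
Also, $\frac38\rho|D|^2-\mu\le v\le\frac12\rho|D|^2$.

Suppose that $v\ge v_*=\rho\kappa^2(1+\rho^{-1/3})^2/2$, where $\kappa\ge6$. Then $|D|\ge\kappa(1+\rho^{-1/3})$ and $|D'|\ge|D|/4$. Since $\rho|e\cdot D|\le\mu+\mu'+\ell_-+\ell_+$, (13) shows that, with conditional probability at least $c$,
$$q+q'\gtrsim\min(\rho|D|,\rho^2|D|^3)\ge\kappa\rho .$$

Let $\mathcal W=\exp(\alpha(v-v_*)/\rho)$. On $\{v\ge v_*\}$, its conditional mean after two steps is at most
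$$\mathcal W\exp(2\alpha C)\big(1-c+c\exp(-c\alpha\kappa)\big).$$
On $\{v<v_*\}$, its value after two steps is at most $\exp(2\alpha C)$. Choosing $\alpha$ small and then $\kappa$ large gives
$$\mathbf E_n\mathcal W[n+2]\le(1-c/2)\mathcal W[n]+C.$$

Thus the laws of the chain are tight. Its transition kernel is Feller, so every weak limit of its time-averaged laws is stationary. This proves the first assertion.

Iterating the drift inequality, with truncation, gives $\mathbf E\mathcal W\lesssim1$ in every steady state. For $\rho\le1$ it follows that $\mathbf Ev_+^k\lesssim\rho^{k/3}$ for $k=2,3$, where $v_+=\max(v,0)$. Taking expectations in (15) gives the first two bounds in (14).

Finally, $\rho|D|^2\le6\max(\mu,v_+)$. Hence
$$\mathbf E|D|^4\lesssim\frac{\mathbf E\mu|D|^2}\rho+\frac{\mathbf Ev_+^2}{\rho^2},\qquad \mathbf E\big[|D|^2;\rho|D|^2>t\big]\lesssim\frac{\mathbf E\mu|D|^2}t+\frac{\mathbf Ev_+^3}{\rho t^2},$$
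which gives the other two. □

***Lemma 2:*** Let $0<\rho,\eta\le1$ and $\Gamma=\rho\mathbf E|D|^2$. In every steady state,
$$\rho\mathbf E\big[|D|^2;\mu\le\eta\sqrt\rho\big]\lesssim\eta\sqrt\rho+\eta(\sqrt R+\varepsilon)\sqrt\Gamma+\eta^{-4}\rho, \tag{16}$$
$$\Gamma\lesssim\eta^2(R+\varepsilon^2)+\eta^{-4}\sqrt\rho. \tag{17}$$

*Proof:* Put $h=\eta\sqrt\rho$ and $y=\mu+\rho D\cdot\nu$. Then $\Delta y=t+s$, where
$$t=\rho D\cdot(x+M),\qquad s=\ell_--\ell_++\rho\Delta D\cdot\nu'.$$
By (14), $\mathbf E|s|\lesssim\rho$. The function $\psi(y)=\sqrt{h^2+y^2}$ is convex and 1-Lipschitz. Since $\mathbf E\Delta\psi(y)=0$,
$$\mathbf E\big[\psi(y+t)-\psi(y)-t\,\partial_y\psi(y)\big]\lesssim\rho+(\sqrt R+\varepsilon)\sqrt{\rho\Gamma}.$$

The integrand is nonnegative. On $\{\mu\le h,\ \rho|D|\le h\}$ we have $|y|,|t|\lesssim h$, so it is at least $ct^2/h$ there. By (13), $\mathbf E_nt^2\gtrsim\rho^2|D|^2$. This gives the first two terms of (16). The event $\{\rho|D|>h\}=\{\rho|D|^2>\eta^2\}$ contributes the third, by (14).

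To obtain (17), add the bound $\rho\mathbf E[|D|^2;\mu>h]\lesssim\sqrt\rho/\eta$ and apply Young's inequality. □

## Appendix B: Proof of Theorem 1

We work along sequences of steady states with $\varepsilon\to0$, and use $o_P$ and $\mathcal O_P$ for orders in probability. Let $\Xi_T=\sum_{j<T}\xi[j]$.

Suppose that $T\to\infty$ and $\varepsilon T\to0$. With probability tending to one, there is no jump before $T$ and the input agrees with a coupled chain having matrix $A_{\theta[0]}$. The central limit theorem for finite Markov chains applies, and its limit is nondegenerate on $H$ by (13). Hence
$$\limsup\mathbf P(|\Xi_T|\le t\sqrt T)\lesssim t\qquad(t>0). \tag{18}$$

***Lemma 3:*** Suppose that $\lambda\to0$, $\rho\le\lambda^2$, $\varepsilon=o(\lambda)$, and $R=o(\lambda)$. Then $\mu=o_P(\lambda)$. For fixed $\eta\in(0,1]$ and $T=\lceil\eta/\lambda\rceil$, the oscillation $\zeta=\max_{j\le T}|\mu[j]-\mu[0]|$ satisfies
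$$\limsup\mathbf E\zeta/\lambda\lesssim\sqrt\eta. \tag{19}$$

*Proof:* By (17), $\Gamma\lesssim\lambda$, so $\rho(\mathbf E|D|^2)^{1/2}\lesssim\lambda^{3/2}$. Sum the last equation in (10), and use (14) and (12) with $g=D$. This gives
$$\mathbf E\zeta\lesssim\lambda^{3/2}\big(T\sqrt R+\sqrt T+\varepsilon T\big)+\rho T,$$
which proves (19).

Apply (12) again to $\Upsilon=\sum_{j<T}(\mu[j]-\mu[0])\xi[j]$. This gives $\limsup\mathbf E|\Upsilon|/\sqrt\lambda\lesssim\eta$. In the absence of jumps, summing the first equation in (10) yields
$$\mu[0]\Big(|\Xi_T|-\sum_{j<T}|x[j]|\Big)\le|x[0]|+|x[T]|+|\Upsilon|+\zeta\sum_{j<T}|x[j]|.$$

Here $\sum_{j<T}|x[j]|=o_P(\sqrt T)$, and every term on the right except $|\Upsilon|$ is $o_P(\lambda\sqrt T)$. By (18) and Markov's inequality, for all $a,t>0$,
$$\limsup\mathbf P(\mu>a\lambda)\lesssim t+\frac{\sqrt\eta}{at}.$$
Let $\eta\to0$ and then $t\to0$. □

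*Proof of Theorem 1:* The second inequality in (4) follows by considering $\rho\ge\varepsilon^{6/5}$ and $\rho<\varepsilon^{6/5}$ separately.

Suppose that the first inequality fails, and put $\lambda_1=\rho^{1/3}+\sqrt\varepsilon$. Then there is a sequence with $\varepsilon\to0$ and
$$R=o\big(\min(1,\sqrt\rho)+\varepsilon/\lambda_1\big). \tag{20}$$
In particular, $x=o_P(1)$.

*Step 1: $\rho\to0$.* Otherwise, pass to a subsequence with $\rho\ge\rho_0>0$. With probability tending to one, all entries of $\pi$ exceed a positive constant, and so $|e|\ge c$. Since $\mu e=J-\Delta x$, we get $\mu=o_P(1)$.

With conditional probability at least $c$, the next input selects the largest entry of $D$. When the entries of $\pi$ are bounded below, this gives $e\cdot D\ge c|D|$ and $\mu'\ge\min(\mu_+,c\rho_0|D|)$. Hence $D=o_P(1)$. This contradicts $D'-(1-\mu)D=e$.

*Step 2: the cost of a jump.* By (20), Lemma 3 applies with $\lambda=\lambda_1$. Let $a$ be the smallest distance between distinct $\pi_\theta$. By Lemma 3 and (14), the event
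$$\mu[0]\le\lambda_1,\qquad|D[0]|\le C\rho^{-1/3},\qquad|x[0]|\le a/4$$
eventually has probability at least $1/2$.

Take $T=\lfloor\eta/\lambda_1\rfloor$ with $\eta\le1$. Since $|D[j]|\le|D[0]|+\sqrt2j$, on this event every input sequence satisfies
$$|\pi[T]-\pi[0]|\lesssim T\lambda_1+\rho^{2/3}T^2+\rho T^3\lesssim\eta .$$
Fix $\eta$ so that this displacement is at most $a/4$.

Given the state at time zero, exactly one jump occurs in these $T$ steps with probability at least $c\varepsilon T$. In that case $|x[T]|\ge a/2$. By stationarity, $R\gtrsim\varepsilon/\lambda_1$.

*Step 3: the cost of noise.* Step 2 and (20) imply $\varepsilon/\lambda_1=o(\sqrt\rho)$ and $R=o(\sqrt\rho)$. Lemma 3 now applies with $\lambda=\sqrt\rho$, so $\mu=o_P(\sqrt\rho)$.

By (17), $\Gamma\lesssim\sqrt\rho$. Split $\mathbf E|D|$ according to whether $\mu\le\eta\sqrt\rho$, apply Cauchy–Schwarz and (16), and let $\eta\to0$. This gives $\mathbf E|D|=o(\rho^{-1/4})$.

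For $T=\lceil\rho^{-1/2}\rceil$, (19) gives $\max_{j\le T}\mu[j]=\mathcal O_P(\sqrt\rho)$. Summing the second equation in (10), we obtain
$$\Xi_T=D[T]-D[0]-\sum_{j<T}x[j]+\sum_{j<T}\mu[j]D[j]=o_P(\sqrt T).$$
This contradicts (18). □

For a constant step size we have $\zeta=\Upsilon=0$, and no estimate of $D$ is needed. Lemma 3 and Step 2, with $\lambda_1=\sqrt\varepsilon$, then rule out $R=o(\sqrt\varepsilon)$.

## Appendix C: Proof of Theorem 2

We prove two inequalities between $R$ and the mean step size. They close exactly when $\tau<2$. Set
$$S=R+\mathbf E\mu,\qquad b=\sqrt\rho+\varepsilon\rho^{-1/3},$$
$$\omega=\sqrt\rho\,(1+\mu|D|^2)+\rho|D|^2+(\rho|x|^2)^{1/3},\qquad\bar\omega=\omega+\sqrt{\omega\mu},\qquad\Lambda=b+\mathbf E\bar\omega.$$
By (14), (17), and Young's inequality, for every $\eta>0$,
$$\Lambda\le\eta S+C_\eta b. \tag{21}$$
We also use $\varepsilon\mathbf E(1+|D|)\lesssim b$ and $|\Delta\mu|(1+|D'|)\lesssim\omega$.

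The letter $K$ denotes constants that depend on the model but **not** on $\mu_+$. The letter $r$ denotes any quantity satisfying
$$|r|\le K\sqrt{\mu_+}\,S+C\Lambda.$$

The $\pi_\theta$-means of $|Y-\pi_\theta|^2$ and $(Y-\pi_\theta)\cdot\nu$ are $\gamma_0$ and $\gamma_0(\tau-1)/2$. Apply (11) with $g=\mu$ to their centered versions, and use $\mu|x|\le\sqrt{\mu_+}(\mu+|x|^2)$. This gives
$$\mathbf E\mu|e|^2=\mathbf E\mu\gamma_0+r,\qquad\mathbf E\mu\,e\cdot\nu'=\tfrac12\mathbf E\mu\gamma_0(\tau-1)+r, \tag{22}$$
where $\gamma_0$ and $\tau$ are evaluated at the current regime.

***Lemma 4:*** $\mathbf E\mu\gamma_0\le R+r$.

*Proof:* Let $\beta=\rho\,x\cdot D$. By (10),
$$\Delta\beta=\rho\big[x\cdot e-\mu x\cdot D-\mu(1-\mu)e\cdot D-\mu|e|^2+J\cdot D'\big]. \tag{23}$$
Since $\mu_-=0$, we have $\mu\ell_-\lesssim\rho^2|D|^2$. Thus
$$\Delta(\mu^2-\mu^3/3)\le\rho(2\mu-\mu^2)e\cdot D+\mathcal O(\rho^2|D|^2).$$
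Adding this to (23) and taking expectations gives
$$\mathbf E\mu|e|^2\le R+\mathbf E(x+\mu D)\cdot\xi+\mathcal O(\Lambda).$$

Now $\Delta(x+\mu D)=J-\mu^2D+\Delta\mu\,D'$. By (11), the middle term equals $-\mathbf E\mu^2D\cdot\nu'+\mathcal O(\Lambda)$. Applying (11) again, with $f=\nu$, gives
$$|\mathbf E\mu^2D\cdot\nu'|\le K\mathbf E(\mu^2+\mu^3|D|)+\mathcal O(\Lambda).$$

Finally, $\Delta(\mu|D|)\le-\mu^2|D|+\sqrt2\mu+|\Delta\mu||D'|$. Hence $\mathbf E\mu^2|D|\le\sqrt2\,\mathbf E\mu+\mathcal O(\Lambda)$. The middle term is therefore at most $K\mu_+S+\mathcal O(\Lambda)$, and (22) completes the proof. □

***Lemma 5:*** $R\le\frac12\mathbf E\mu\gamma_0\tau+r$.

*Proof:* Put $p=\sqrt\rho\,x$, $X=(p,\beta,\mu)$, and $\beta_-=\max(-\beta,0)$. Define
$$w=\mu^2+\beta,\qquad z=\big(w^2+\beta_-^2+|p|^{8/3}+\rho^2\big)^{1/4},\qquad G=z^2-w\ge0,$$
$$F(X)=\frac{|p|^2}{\mu+z}+2G.$$
Subscripts on $F$, $G$, and $z$ denote partial derivatives. Since $\mu^2\le|w|+\beta_-$ and $G\le3\beta_-+|p|^{4/3}+\rho$,
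$$z\asymp\mu+|\beta|^{1/2}+|p|^{2/3}+\sqrt\rho,\qquad0\le F\lesssim|\beta|+|p|^{4/3}+\rho. \tag{24}$$

*Step 1: the noiseless drift.* Let
$$\mathcal L=-\mu p\cdot\partial_p+(|p|^2-2\mu\beta)\partial_\beta+\beta\,\partial_\mu .$$
Then $\mathcal Lw=|p|^2$ and $\mathcal L(\beta_-^2+|p|^{8/3})=-2k$, where
$$k=\beta_-|p|^2+2\mu\beta_-^2+\tfrac43\mu|p|^{8/3}\ge0.$$
With $\Psi=(G|p|^2+k)/z^2$, it follows that
$$\mathcal LG=-\Psi,\qquad\mathcal Lz=\frac{w|p|^2-k}{2z^3}\ge-\frac\Psi{2z},\qquad\mathcal L\mu=z^2-\mu^2-G.$$
Using $|p|^2\le z^3$, we obtain
$$\mathcal L\frac{|p|^2}{\mu+z}=-|p|^2+\frac{|p|^2(G-\mathcal Lz)}{(\mu+z)^2}\le-|p|^2+\tfrac32\Psi.$$
Therefore
$$\mathcal LF\le-\rho|x|^2. \tag{25}$$

*Step 2: derivatives.* Let $\delta=|\beta|/z+|p|^{2/3}+\sqrt\rho$, so that $\delta\lesssim z$. Since $|z^4-\mu^4|\lesssim z^3\delta$, we have $|z-\mu|\lesssim\delta$ and $G\lesssim z\delta$. Differentiation gives
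$$z_\mu=\frac{w\mu}{z^3},\quad z_\beta=\frac{w-\beta_-}{2z^3},\quad z_p=\frac{2|p|^{2/3}p}{3z^3},\quad G_\mu=-\frac{2\mu G}{z^2},\quad G_\beta=-\frac{G+\beta_-}{z^2}.$$
If $w<0$, then $\beta_-\ge\mu^2$ and so $\mu\le z$. Hence $z_\mu\ge-1$ everywhere. It follows that
$$F_\mu\le0,\qquad|F_\mu|\lesssim\min(\delta,\mu+|p|^{2/3}),\qquad|F_\beta|\lesssim\delta/z,\qquad|F_p|\lesssim|p|/z\le\sqrt\delta. \tag{26}$$

The function $F$ is homogeneous of degree 2 when $\mu,\sqrt\rho,p,\beta$ have weights $1,1,3/2,2$. Its gradient is Lipschitz near the compact set $\{z=1,\mu\ge0\}$. Therefore
$$|F_{\mu\mu}|+z|F_{\mu\beta}|+z^2|F_{\beta\beta}|+z^{1/2}|F_{p\mu}|+z^{3/2}|F_{p\beta}|\lesssim1, \tag{27}$$
with one-sided derivatives at $\beta=0$. Differentiating twice in $p$ gives the more precise estimate
$$F_{pp}=\frac{2I}{\mu+z}+\mathcal O\Big(\frac{|p|^{2/3}}{z^2}\Big)=\frac Iz+\mathcal O\Big(\frac\delta{z^2}\Big). \tag{28}$$

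*Step 3: sizes of the increments.* Call a step *regular* if $\theta'=\theta$ and $\rho|D|^2\le1$. On a regular step, $z\lesssim1$ and $\Delta p=-\sqrt\rho\,\mu e$. By (23) and $|p|/z\le|p|^{1/3}$,
$$|\Delta\mu|+\frac{|\Delta\beta|}z+\frac{\rho|x-\mu D|}z+\rho|D|\lesssim\sqrt{\rho\omega},\qquad\frac{|\Delta p|}{\sqrt z}\lesssim\sqrt{\rho\mu}. \tag{29}$$

Let a tilde denote evaluation at any point of the segment from $X$ to $X'$. We also have $|\Delta\mu|\lesssim\sqrt\rho$ and $|\Delta\beta|+|\Delta p|\lesssim\sqrt\rho\,z$. Thus each term in the estimate (24) for $z$ changes by $\mathcal O((\sqrt\rho\,z)^{1/2})$ along the segment. Since $z,\tilde z\ge\sqrt\rho$, this gives $\tilde z\asymp z$.

Next, $|\beta|/z\le\sqrt\rho|D||p|^{1/3}$ gives $\delta\lesssim\omega$. Also $|\Delta p|^{2/3}\lesssim\rho^{1/4}\sqrt\mu\le\sqrt{\omega\mu}$. With (29), these give $\tilde\delta\lesssim\bar\omega$.

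On the other hand, $|\tilde\beta|+|\tilde p|\lesssim\sqrt\rho$ gives $\tilde\delta\lesssim\rho^{1/4}$, and $\rho^{1/4}\mu|D|\le\sqrt{\omega\mu}$. Combining these estimates with (28) and $|\tilde z-\mu|\lesssim\tilde\delta+|\Delta\mu|$, we obtain
$$\tilde\delta\,(1+\mu|D|)\lesssim\bar\omega,\qquad\mu^2\tilde F_{pp}=\mu I+\mathcal O(\bar\omega). \tag{30}$$

*Step 4: expansion on a regular step.* Define
$$g=-\sqrt\rho\,\mu F_p+\rho F_\beta(x-\mu D)+\rho F_\mu D.$$
By (10) and (23),
$$\nabla F\cdot\Delta X=\mathcal LF+g\cdot\xi+F_\mu(\ell_--\ell_+)+\rho F_\beta(\mu^2e\cdot D-\mu|e|^2).$$
The last term is $\mathcal O(\rho\bar\omega)$ by (26) and (30). The lower reflection satisfies $F_\mu\ell_-\le0$. Since $\ell_+>0$ implies $\mu'=\mu_+$, the upper reflection satisfies
$$|F_\mu|\ell_+\lesssim\delta\rho|D|\mu'\lesssim\rho\delta(\mu|D|+\rho|D|^2)\lesssim\rho\bar\omega.$$

In Taylor's formula with integral remainder, the $pp$ term is $\frac12\rho\mu|e|^2+\mathcal O(\rho\bar\omega)$ by (30). All other second-order terms are $\mathcal O(\rho\bar\omega)$ by (27) and (29). With (25), this gives
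$$\Delta F\le-\rho|x|^2+g\cdot\xi+\tfrac12\rho\mu|e|^2+\mathcal O(\rho\bar\omega). \tag{31}$$

We also claim that
$$\Delta g=\rho\mu e+\mathcal O(\rho\bar\omega). \tag{32}$$

Consider the first term of $g$. Changing its factor $\mu$ contributes at most $\sqrt\rho|\Delta\mu||F_p'|\lesssim\rho\bar\omega$. In $-\sqrt\rho\,\mu\Delta F_p$, the part due to $\Delta p$ is $\rho\mu e+\mathcal O(\rho\bar\omega)$ by (30). The remaining part is $\mathcal O(\sqrt\rho\,\mu z^{-1/2}\sqrt{\rho\omega})=\mathcal O(\rho\bar\omega)$.

For the other two terms, (27)–(29) give
$$z|\Delta F_\beta|+|\Delta F_\mu|\lesssim\sqrt{\rho(\omega+\mu)}.$$
By (29), changing these coefficients contributes $\mathcal O(\rho\bar\omega)$. The vectors that they multiply change by
$$\Delta(x-\mu D)=-2\mu e+\mu^2D-\Delta\mu\,D',\qquad\Delta D=e-\mu D.$$
By (26), these changes contribute $\mathcal O\big(\rho\delta'(1+\mu|D|)+\rho|\Delta\mu||D'|\big)$. This is $\mathcal O(\rho\bar\omega)$ by (30), which proves (32).

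*Step 5: irregular steps and averaging.* On every step, (24) and (26) give
$$F+F'\lesssim\rho(\rho^{-1/3}+|D|),\qquad|g|+|g'|\lesssim\rho(1+|D|).$$
Thus (31) and (32) hold on irregular steps with the error $\mathcal O(\rho(\rho^{-1/3}+|D|))$. By (A1) and (14),
$$\mathbf E\big[\rho^{-1/3}+|D|;\text{ irregular}\big]\lesssim\varepsilon\rho^{-1/3}+\sqrt\rho\,\mathbf E\big[|D|^2;\rho|D|^2>1\big]\lesssim b.$$

Consequently, (11) and (32) give $\mathbf Eg\cdot\xi=\rho\mathbf E\mu\,e\cdot\nu'+\mathcal O(\rho\Lambda)$. Since $\mathbf E\Delta F=0$, (31) yields
$$R\le\tfrac12\mathbf E\mu|e|^2+\mathbf E\mu\,e\cdot\nu'+\mathcal O(\Lambda).$$
The lemma follows from (22). □

*Proof of Theorem 2:* Let $\bar\tau=\max_\theta\tau(\theta)<2$. Lemmas 4 and 5 give $R\le(\bar\tau/2)R+r$. Solve for $R$, and use Lemma 4 again with $\min_\theta\gamma_0(\theta)>0$. This gives
$$S\le K\sqrt{\mu_+}\,S+C\Lambda.$$
Because $K$ does not depend on $\mu_+$, we can choose $\bar\mu$ so that $K\sqrt{\bar\mu}\le1/2$. For fixed $\mu_+\le\bar\mu$, apply (21) with $\eta=1/(4C)$. Then $S\lesssim b$, which is (5). □
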